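# Certain (Distribution Specific) Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Schuurmans and Greiner state that a separable concept space can be learned *with certainty* exactly when it is uniformly reducible, and that their sequential procedure S then learns it with optimal expected sample size. We derive both results, under an explicit separability condition, from one observation: a learner that is almost surely right about every target almost surely returns a hypothesis close to *all* concepts consistent with its data.

The characterization requires "learnable" to include a uniform bound on the expected sample size. We show that it is false without this bound, and prove the version that holds in that case. A separate argument extends the bounded version to spaces that are not separable.

## 1 Introduction

A sequential learner, in the spirit of Wald (1947), decides from its data when it has seen enough. Schuurmans and Greiner (1994) observed that when the domain distribution is known, as in the model of Benedek and Itai (1988), such a learner can often be accurate with probability 1. They call this *certainly approximately correct* (CAC) learning. For separable spaces, their Theorem 1 characterizes CAC-learnability by how the set of consistent concepts shrinks, and their Theorem 2 says that a natural stopping rule is optimal. A related shrinking condition appears in fixed sample size learning (Vidyasagar and Kulkarni, 2000).

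**The idea:** Run the learner on all targets at once, using the same random points. Targets that label the points alike receive the same hypothesis, which must therefore suit all of them. This gives optimality immediately. The characterization then needs only the triangle inequality, Markov's inequality, and the mean of a geometric random variable. Neither proof uses covers, VC theory, or any earlier result of learning theory.

**Relation to the source:** The source paper prints no proofs, and refers to a then forthcoming thesis (Schuurmans, 1996) for the meaning of "separable." We could not consult the thesis or the later book version (Schuurmans and Greiner, 1997). We therefore cannot certify that our proof is shorter than, or different from, any proof given there, or that the definitions of separability coincide. To limit the dependence on that definition, we use a weak form of separability, and also give a characterization that needs none.

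**Overview:** Section 2 fixes the model. Section 3 gives two examples showing why the hypotheses are needed. Section 4 contains the whole proof of both theorems, and depends only on Section 2. Section 5 treats spaces that need not be separable, and Section 6 concludes.

## 2 Distribution specific CAC-learning

Let P be a probability measure on a domain $X$. Concepts and hypotheses are measurable subsets of $X$, with pseudo-metric $d(a,b)=\mathrm P(a\triangle b)$ and closed balls $B(h,\epsilon)=\{b: d(h,b)\le\epsilon\}$. A *concept space* is a pair $(C,\mathrm P)$, where $C$ is a nonempty class of concepts.

Draw $x_1,x_2,\ldots$ independently from P. For a target $c\in C$, the *consistent concepts* at time $t$ are

$$V_t(c)=\{b\in C:\ b\text{ and }c\text{ agree on }x_1,\ldots,x_t\}.$$

These sets decrease with $t$ and always contain $c$.

A learner $L$ reads the points one at a time, labeled by $c$. At each stage it either continues or halts with a hypothesis, based on the examples read so far and, optionally, an independent random seed. Let $T^L(c)$ be the number of examples it reads. We use the same points and the same seed for every target.

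**Definition 1 (CAC-learning)** *A learner $L$ is* $\epsilon$-certain *if, for each $c\in C$, it almost surely halts with a hypothesis in $B(c,\epsilon)$. It has* bounded mean *if $\sup_{c\in C}\mathrm E\,T^L(c)<\infty$. The space is* CAC-learnable (with bounded mean) *if for every $\epsilon>0$ it has an $\epsilon$-certain learner (with bounded mean).*

**Definition 2 (Uniform reducibility)** *The space is* uniformly reducible *if for every $\epsilon>0$ there are $t\ge1$ and $\rho>0$ such that, for all $c\in C$,*

$$\Pr\big(V_t(c)\subseteq B(c,\epsilon)\big)\ \ge\ \rho. \tag{1}$$

**Definition 3 (Separability)** *The space is* separable *if for each $c\in C$ there is a countable $D\subseteq C$ such that, almost surely, $D\cap V_t(c)$ is dense in $V_t(c)$ for every $t$.*

Definition 3 is modeled on Doob's (1953) separability for stochastic processes. It follows from the usual *universal separability* (Pollard, 1984), which asks for a countable $D\subseteq C$ such that every $b\in C$ is a pointwise limit of concepts $b_j\in D$. Indeed, such $b_j$ eventually agree with $b$ on any finite sample, and $d(b_j,b)\to0$ by bounded convergence. Thus all countable classes are separable, as are closed half intervals and closed axis-parallel rectangles.

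Figure 1 shows the procedure of Schuurmans and Greiner. As they point out, its answer is always $\epsilon$-accurate, because the target is one of the consistent concepts.

> **Procedure S** $(C,\mathrm P,\epsilon)$
>
> - Halt as soon as some ball $B(h,\epsilon)$ contains all consistent concepts of $C$. The center $h$ need not belong to $C$.
> - Return the center of such a ball.

*Figure 1: Procedure S*

**Measurability:** We do not need learners to be measurable. "Almost surely" means outside a null set, and $\mathrm E\,T$ is the infimum of the means of measurable upper bounds on $T$, which is the ordinary mean when $T$ is measurable. In a separable space the event in (1) is measurable after completion. Up to a null set, it says that each of the countably many concepts in $D\setminus B(c,\epsilon)$ disagrees with $c$ on the sample.

## 3 Two simple examples

The source paper measures efficiency by the worst case expected sample size, but its definition of CAC-learning does not explicitly require this to be finite. The requirement is needed.

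**Proposition 1** *There is a countable, hence separable, concept space that is CAC-learnable but not uniformly reducible.*

*Proof.* Let P be uniform on $[0,1]$. For $n\ge1$, let $A_n=[2^{-n-1},2^{-n})$, and partition $[1/2,1]$ into $2n$ equal intervals, called *$n$-cells*. Let $C$ consist of all sets $A_n\cup F$, where $n\ge1$ and $F$ is a union of $n$-cells.

A learner can wait for a positive example below $1/2$, which reveals $n$, and then wait until every $n$-cell has been sampled. It almost surely halts, knowing the target exactly.

Given $t$, however, consider the target $A_t\cup[1/2,1]$. Any $t$ points miss at least half of the $t$-cells. Deleting the missed cells gives a consistent concept at distance at least $1/4$. So the probability in (1) is zero for $\epsilon<1/4$. ∎

Some regularity condition is also needed, as a folklore example shows. Let P be uniform on $[0,1]$, and let $C$ consist of $[0,1]$ and all its finite subsets. One example suffices to learn with certainty: answer $[0,1]$ if it is positive and $\emptyset$ otherwise. Yet for the target $[0,1]$, the set of sampled points is always a consistent concept at distance 1. So the space is not uniformly reducible, and S never halts on this target when $\epsilon<1/2$. Since this space has a dense subset of size two, ordinary metric separability would not be enough.

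## 4 Learning with certainty: General proof

Both theorems rest on the following fact.

**Proposition 2** *Let $(C,\mathrm P)$ be separable, let $L$ be $\epsilon$-certain, and let $c\in C$ be the target. Almost surely, $L$ halts at a time $t$ with a hypothesis $h$ such that*

$$V_t(c)\subseteq B(h,\epsilon). \tag{2}$$

*Proof.* Take $D$ from Definition 3. A countable union of null sets is null, so almost surely $L$ halts with an $\epsilon$-accurate answer on all targets in $D\cup\{c\}$ simultaneously. Say it halts on $c$ at time $t$ with answer $h$. Every target in $D\cap V_t(c)$ shows $L$ the same first $t$ examples, so it also receives the answer $h$, and hence lies in $B(h,\epsilon)$. This ball is closed, and $D\cap V_t(c)$ is almost surely dense in $V_t(c)$. ∎

The main theorem follows.

**Theorem 1** *For a separable space $(C,\mathrm P)$, the following are equivalent.*

*(a) The space is CAC-learnable with bounded mean.*

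*(b) The space is uniformly reducible.*

*(c) For every $\epsilon>0$, procedure S is $\epsilon$-certain with bounded mean.*

*Proof.* (a) ⇒ (b). Let $L$ be $\epsilon/2$-certain with bounded mean, and choose an integer $m>\sup_c\mathrm E\,T^L(c)$. By Markov's inequality, on any target $c$ it halts within $2m$ examples with probability at least $1/2$. By Proposition 2, the consistent concepts then almost surely lie in one ball of radius $\epsilon/2$. As $c$ is among them, they all lie within $\epsilon$ of $c$. So (1) holds with $t=2m$ and $\rho=1/2$.

(b) ⇒ (c). Fix $c$ and cut the examples into blocks of length $t$. Call a block *good* if every concept of $C$ that agrees with $c$ on that block lies in $B(c,\epsilon)$. The blocks are independent, and by (1) each is good with probability at least $\rho$. By the end of the first good block S has halted, since $B(c,\epsilon)$ meets its stopping condition. Hence

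$$\mathrm E\,T^S(c)\ \le\ t/\rho. \tag{3}$$

In particular S halts almost surely, and its answer is always $\epsilon$-accurate.

(c) ⇒ (a) is immediate. ∎

The use of independent blocks to bound a stopping time is classical (Stein, 1946).

**Note 1** *The equivalence also holds if "with bounded mean" is deleted from (a) and (c), and $t,\rho$ in (b) may depend on the target. Only the use of Markov's inequality changes. Proposition 2, applied to an $\epsilon/2$-certain learner, shows that almost surely $V_t(c)\subseteq B(c,\epsilon)$ for some $t$, so this event has positive probability for some fixed $t$. By Proposition 1, the dependence on the target cannot be removed.*

Optimality needs no further work, and holds run by run.

**Theorem 2** *Let $(C,\mathrm P)$ be separable and let $L$ be $\epsilon$-certain. Then S, run with the same $\epsilon$, satisfies $T^S(c)\le T^L(c)$ almost surely for every $c\in C$. Hence S is $\epsilon$-certain and has the least expected sample size among $\epsilon$-certain learners, for each target and in the worst case.*

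*Proof.* Inclusion (2) is the stopping condition of S. ∎

## 5 Thinning: Dropping separability

In the second example of Section 3, S is held up by uncountably many concepts, each of which is consistent with probability zero. The remedy is to ignore most of them. For $D\subseteq C$, let $S_D$ be procedure S run with the class $D$, although the target may be anywhere in $C$.

The closest result we know is due to Pestov (2011), who deduces PAC-learnability of a class from uniform convergence on its countable subclasses, assuming Martin's Axiom. Here there is a single known distribution, and no extra axiom is needed.

**Theorem 3** *An arbitrary concept space $(C,\mathrm P)$ is CAC-learnable with bounded mean if and only if each countable subclass of $C$ is uniformly reducible. In that case there is a countable $D\subseteq C$ such that, for every $\epsilon>0$, procedure $S_D$ is $\epsilon$-certain for all of $C$ with bounded mean. On each target it almost surely halts no later than any given $\epsilon$-certain learner for $C$.*

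*Proof.* A learner for $C$ also learns each countable subclass, so Theorem 1 gives necessity. Conversely, suppose that every countable subclass is uniformly reducible.

*Common constants* (as in Pestov, 2011). For each $\epsilon$, a single pair $(t,\rho)$ serves all countable subclasses. Otherwise, choose for each $n$ a countable subclass on which $(n,1/n)$ fails. Their union is a countable subclass on which every pair fails.

*Finite covers* (by counting labelings, as in Benedek and Itai, 1988). Let $F\subseteq C$ be finite, with pairwise distances greater than $\epsilon$. Each member of $F$ is, with probability at least $\rho$, the only member with its labeling of $x_1,\ldots,x_t$. At most $2^t$ members can have this property at once, so $\rho|F|\le2^t$. A largest such $F$ is an $\epsilon$-cover of $C$. Thus for each $k\ge1$ we can partition $C$ into finitely many *parts* of diameter at most $1/k$.

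*Choice of $D$* (by the exhaustion argument of Halmos and Savage, 1949). Fix a part $Q$ and an integer $n\ge0$. For countable $G\subseteq Q$, let $f(G)\le2^n$ be the expected number of distinct labelings of $x_1,\ldots,x_n$ by members of $G$. Since $f$ is monotone, the union of a maximizing sequence is a countable maximizer $G_{Q,n}$. Adding a concept $c\in Q$ cannot increase $f$. So, almost surely, some member of $G_{Q,n}$ agrees with $c$ on $x_1,\ldots,x_n$. Let $D$ be the union of the sets $G_{Q,n}$ over all $k$, $Q$ and $n$.

*Correctness and speed.* Fix $c\in C$. Almost surely, for all $n$ and $k$, the set $D\cap V_n(c)$ has a member within $1/k$ of $c$. Any closed ball containing $D\cap V_n(c)$ then contains $c$, so an answer given by $S_D$ is almost surely $\epsilon$-accurate. On target $c$, moreover, $S_D$ halts no later than $S_{D\cup\{c\}}$. The class $D\cup\{c\}$ is countable, so (3) bounds the expected sample size by the common value $t/\rho$, and Theorem 2 gives the comparison with other learners. ∎

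**Note 2** *Requiring measurable learners does not change which spaces are CAC-learnable with bounded mean. Enumerate the set $D$ above, allow only centers $h\in D$, and return the first one that meets the stopping condition. This rule is measurable, and is correct for the same reason as $S_D$. Since $D\cap V_n(c)$ is almost surely nonempty, the rule halts once that set lies in $B(c,\epsilon/2)$, so the block argument bounds its mean.*

## 6 Conclusions

On a separable space, a certain learner almost surely cannot halt before the stopping condition of S is met. This one fact gives both the optimality of S and the equivalence of uniform reducibility with CAC-learnability with bounded mean. Neither the bound on the mean nor the regularity condition can simply be omitted. Without the first, reducibility must be required target by target. Without the second, it must be required of countable subclasses.

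These results concern sample size only. They do not address how to test the stopping condition efficiently, or the problem raised by Schuurmans and Greiner of finding a simple structural parameter that determines the expected sample size of S.

## References

Benedek, G. and Itai, A. (1988). Learnability by fixed distributions. In *Proceedings COLT-88*, pages 80–90.

Doob, J. L. (1953). *Stochastic Processes*. Wiley, New York.

Halmos, P. R. and Savage, L. J. (1949). Application of the Radon-Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20(2):225–241.

Pestov, V. (2011). PAC learnability versus VC dimension: a footnote to a basic result of statistical learning. arXiv:1104.2097.

Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer, New York.

Schuurmans, D. (1996). *Effective Classification Learning*. PhD thesis, University of Toronto.

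Schuurmans, D. and Greiner, R. (1994). Fast (distribution specific) learning. Manuscript, date approximate.

Schuurmans, D. and Greiner, R. (1997). Fast distribution-specific learning. In *Computational Learning Theory and Natural Learning Systems*, volume 4. MIT Press.

Stein, C. (1946). A note on cumulative sums. *Annals of Mathematical Statistics*, 17(4):498–499.

Vidyasagar, M. and Kulkarni, S. R. (2000). Some contributions to fixed-distribution learning theory. *IEEE Transactions on Automatic Control*, 45(2):217–234.

Wald, A. (1947). *Sequential Analysis*. Wiley, New York.
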